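# THE PRICE OF UNKNOWN SMOOTHNESS FOR CURVE ESTIMATES BASED ON FEW LINEAR STATISTICS PER POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk bound of Lepski, Mammen and Spokoiny for their variable bandwidth kernel estimate contains an extra logarithmic factor when the degree of smoothness is unknown. We determine how far this factor can be reduced by estimates whose value at each point is an arbitrary function of $N$ linear statistics, chosen independently of the data. The setting is Gaussian white noise of level $\sigma$, with $L_{p'}$-loss and Besov balls in the dense zone. Put $\ell=\log(1/\sigma)$. For $N\ge6\ell$, adaptation over an interval of smoothness values multiplies the effective noise variance by a factor of order $1+\ell(\ell/N)^{1/\mu}$, with an explicit exponent $\mu\ge1$. The lower bound holds for most values of the smoothness. A bandwidth selector attains it for all values, with at most one exception. Apart from one borderline case, we also find the exact order of the smallest $N$ for which adaptation costs nothing in rate.

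*AMS subject classification.* 62G07, 62G20.

*Key words and phrases.* Adaptive estimation, local bandwidth choice, Besov spaces, information pooling, lower bounds.

## 1. Introduction.

Many spatially adaptive curve estimates work point by point. At each point $t$ a short list of linear statistics is computed, and a nonlinear rule turns this list into an estimate of $f(t)$. Lepski, Mammen and Spokoiny (1997), referred to below as LMS, use kernel estimates with bandwidths on a geometric grid. Wavelet thresholding [Donoho and Johnstone (1994)] uses the coefficients of the wavelets whose support contains $t$. At noise level $\sigma$, both lists have a length of order $\ell=\log(1/\sigma)$.

LMS prove two bounds for the $L_{p'}$-risk over Besov balls $B^s_{p,q}$. The bounds differ only in the dense zone $(2s+1)p>p'$. There the minimax rate is attained if $s$ is known (their Theorem 3.1). If $s$ is unknown, $\sigma^2$ is replaced by $\sigma^2\ell$ (their Theorem 3.2). This loss is not forced by the model. It is avoided by the wavelet estimates of Juditsky (1997) and Johnstone and Silverman (2005) and by the global selection of a bandwidth function in Lepski (2015). These methods use data from the whole interval to decide how much to smooth at one point. Block thresholding lies in between and removes the loss for some classes; see Hall, Kerkyacharian and Picard (1998), Cai (1999) and Chesneau (2008).

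We ask whether a better rule could avoid the loss with the statistics of LMS and, if not, how many statistics are needed. The closest earlier result is due to Cai (2008). For squared error and a fixed orthogonal basis, he showed that coordinatewise rules pay a logarithmic price. He also showed that rate adaptation requires the estimate of a coefficient to pool logarithmically many empirical coefficients. A variable bandwidth kernel estimate is not of this coefficientwise form.

In this paper the statistics are arbitrary linear functionals of the data. They need not be local or come from a basis, and they may change with $t$. We prove an inequality that relates their number $N$ to the price paid at all degrees of smoothness together (Theorem 3.1). It implies that the logarithmic factor of LMS cannot be improved by any rule, for any kernel and any fixed grid ratio. A bandwidth selector that pools comparisons made at neighboring points shows that the resulting trade-off between $N$ and the risk is sharp (Theorem 3.2).

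The number of statistics that removes the loss depends on the spatial inhomogeneity of the class (Theorem 3.3). For squared error and $1\le s\le2$, its order is $\ell^2$ if $p=2$, as Cai's result suggests. It is $\ell^3/\log\ell$ if $p=1$. For $p<p'$, no fixed power of $\ell$ is enough for the whole dense zone.

Several known ideas enter the proofs. The lower bound uses the observation of Lepski (1990) and Brown and Low (1996) that a small risk at one function forces a large risk at functions that are hard to distinguish from it. Bounding the information in linear measurements by an average energy is familiar from detection problems; see Arias-Castro (2012). The selector combines Lepski's comparisons with a block test and with a step-up rule of the type introduced by Benjamini and Hochberg (1995). For the use of such rules in estimation, see Abramovich, Benjamini, Donoho and Johnstone (2006).

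Section 2 introduces the class of estimates and the selector. The results are stated in Section 3, applied to examples in Section 4 and proved in Section 5.

## 2. Estimates of size $N$ and a pooled bandwidth selector.

We observe
$$dY(t)=f(t)\,dt+\sigma\,dW(t),\qquad 0\le t\le1,$$
where $W$ is a Brownian motion, and we let $\sigma\to0$. An estimate $\tilde f$ has *size* $N$ if
$$\tilde f(t)=F\Big(t,U,\int\varphi_1(t,U;x)\,dY(x),\ldots,\int\varphi_N(t,U;x)\,dY(x)\Big).\tag{2.1}$$
Here $U$ is an optional randomization, independent of the data. The functions $F$ and $\varphi_j$ are measurable, with $\varphi_j(t,U;\cdot)\in L_2[0,1]$, and they may depend on $\sigma$. Thus the statistics may be chosen at random, but not in response to the data.

We now describe the selector. Fix an integer $k\ge1$. For $t\in[0,1]$ and $0<h\le1/2$, let $K_h^t$ be a kernel, measurable in $(t,x)$, that vanishes outside $[t-h,t+h]\cap[0,1]$. We assume that
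$$|K^t_h|\le\kappa/h,\qquad \int K^t_h(x)P(x)\,dx=P(t)$$
for a constant $\kappa$ and all polynomials $P$ of degree at most $k$. Kernels with $k$ vanishing moments and boundary corrections, as used in LMS, have these properties. Put
$$\hat f_h(t)=\int K_h^t\,dY,\qquad f_h(t)=E_f\hat f_h(t),\qquad v(h)=5\kappa\sigma h^{-1/2}.$$
The variances of $\hat f_h(t)$, of $\hat f_{h/2}(t)$ and of their difference are at most $v(h)^2$.

Let $h^*\le1/2$ be a power of $1/2$, and let $\mathcal H=\{2^{-j}:\sigma^2\le2^{-j}\le h^*\}$. For $h\in\mathcal H$ define
$$Z_h(t)=\frac{\hat f_h(t)-\hat f_{h/2}(t)}{v(h)},\qquad \lambda(h)^2=D\log(h^*/h).$$
Throughout, $D$ is a constant with $D\ge32p'$.

For each $h\in\mathcal H$ choose a *group size* $b_h\in\{1,2,4,\ldots\}$ with $2hb_h\le1$. Divide $[0,1)$ into half-open intervals of length $2hb_h$. The *group* $G_h(t)$ consists of the $b_h$ points of $t+2h\mathbb Z$ that lie in the same interval as $t$. The groups partition $[0,1)$, and within a group the variables $Z_h(x)$ are independent.

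In each group $G$ we carry out two steps, with critical values
$$c_m=8\sqrt{\log(eb_h/m)},\qquad m=1,\ldots,b_h.$$

1. Let $\hat m$ be the largest $m$ such that $|Z_h(x)|>c_m$ for at least $m$ points $x\in G$. Let $J=\{x\in G:|Z_h(x)|>c_{\hat m}\}$. If there is no such $m$, put $\hat m=0$ and $J=\varnothing$. By maximality, $J$ has exactly $\hat m$ elements.
2. If $\sum_{x\in J}Z_h(x)^2>\lambda(h)^2$, the points of $J$ are *flagged at level* $h$. Otherwise no point of $G$ is flagged at this level.

Let $\hat h(t)$ be one half of the smallest level at which $t$ is flagged, and let $\hat h(t)=h^*$ if $t$ is never flagged. Our estimate is
$$\hat f(t)=\hat f_{\hat h(t)}(t).$$
It has size $2\sum_{h\in\mathcal H}b_h$.

For $b_h=1$ this is a version of the LMS selector that compares adjacent bandwidths. In a larger group, several moderately large differences can pass the threshold $\lambda(h)$ together. Step 1 prevents a few large differences from shrinking the bandwidth in the whole group.

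## 3. The price of adaptation and the number of statistics.

We use a version of the oscillation norm of LMS. Put
$$\operatorname{osc}f(t,h)=\inf_P\frac1{2h}\int_{[t-h,t+h]\cap[0,1]}|f-P|,$$
where $P$ runs over the polynomials of degree at most $k$. For $0<s\le k$ let
$$\|f\|_{B^s_{p,q}}=\|f\|_p+\Big[\int_0^1h^{-sq}\|\operatorname{osc}f(\cdot,h)\|_p^q\,\frac{dh}h\Big]^{1/q},$$
with a supremum for $q=\infty$. For fixed $M,L>0$ we consider the classes
$$\mathcal B_s=\{f:\|f\|_{B^s_{p,q}}\le M,\ |f|\le L\}.$$
The smoothness is only known to lie in $S=[s_1,s_2]$. In all results we assume
$$1\le p,q\le\infty,\qquad 1\le p'<\infty,\qquad 0<s_1<s_2\le k,\qquad (2s_1+1)p>p'.\tag{3.1}$$
Positive constants $c,C$ may depend on these parameters and on $M,L,\kappa,D$. They never depend on $\sigma$, on $s\in S$, on $N$ or on the group sizes.

Write $r=r(s)=2s/(2s+1)$. We define the *price* $A(s)$ paid by an estimate $\tilde f$ through
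$$\sup_{f\in\mathcal B_s}E_f\|\tilde f-f\|_{p'}^{p'}=[\sigma^2A(s)]^{p'r/2}.\tag{3.2}$$
The classes are nested, so $A$ is measurable. Every estimate has $A(s)\ge c$; see (5.10). The minimax rate corresponds to $A(s)=O(1)$, and the adaptive bound of LMS to $A(s)=O(\ell)$.

The results are governed by an index $\nu=\nu(s)$, defined by
$$\frac1{p'}=\frac r\nu+\frac{1-r}p,\qquad\text{that is,}\qquad\frac1\nu=\frac1{p'}+\frac1{2s}\Big(\frac1{p'}-\frac1p\Big).\tag{3.3}$$
By (3.1), $0<\nu<\infty$ on $S$. If $p=p'$, then $\nu\equiv p$. Otherwise $\nu$ is strictly monotone. Put
$$\mu(s)=\max\{1,\nu(s)/2\},\qquad\Psi_s(y)=\max\{y,y^{\mu(s)}\},\qquad\Lambda(s)=(s_2-s)\ell .$$

Our main result bounds from below the number of statistics needed for a given price function.

**THEOREM 3.1.** *For each $d>0$ there is a constant $C$ such that the following holds for $\sigma$ small enough. If an estimate has size $N\ge\sqrt\ell$ and satisfies $A(s_2)\le\ell^d$, then*
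$$\ell\int_{s_1}^{s_2}\Psi_s\Big(\frac{\Lambda(s)}{A(s)}\Big)\,ds\le CN.\tag{3.4}$$

The condition on $A(s_2)$ only asks that the estimate be minimax up to logarithmic factors on the smallest class.

The exponent $\mu$ can be explained as follows. Consider a function in $\mathcal B_s$ made of bumps of $L_2$-norm $\sigma T$ that cover a fraction $\varepsilon$ of the interval and are as narrow as the class permits. An estimate that smooths them away pays a price of order $T^2\varepsilon^{2/\nu}$. To keep a bump, an adaptive estimate needs Kullback–Leibler information of order $\ell$ against $f=0$. At a typical scale only about $N/\ell$ statistics are available. The information at a point inside a bump is then at most of order $T^2(1+\varepsilon N/\ell)$. The worst case is $\varepsilon=1$ if $\nu\le2$, and $\varepsilon=\ell/N$ if $\nu>2$.

This suggests the price
$$\pi_N(s)=1+\ell\,(\ell/N)^{1/\mu(s)},$$
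and the next theorem confirms it.

**THEOREM 3.2.** *Let $N\ge6\ell$ and let $\sigma$ be small enough.*

(i) *For all $d,\delta>0$ there is a $c>0$ with the following property. Every estimate of size $N$ with $A(s_2)\le\ell^d$ satisfies $A(s)\ge c\,\pi_N(s)$ for all $s\in S$ outside a set of Lebesgue measure at most $\delta$.*

(ii) *Let $b$ be the largest power of $2$ not exceeding $N/(6\ell)$. Take $h^*=1/2$ and $b_h=\min\{b,1/(2h)\}$. Then $\hat f$ has size $N$. If $p=p'$, or if $\nu(s)\ne2$ throughout $S$, its price satisfies $A(s)\le C\pi_N(s)$ for all $s\in S$.*

*In particular, under the last condition of* (ii),
$$c\le\inf_{\tilde f\text{ of size }N}\ \sup_{s\in S}\frac{A(s)}{\pi_N(s)}\le C.\tag{3.5}$$

The selector in (ii) does not depend on $S,p,q,M$ or $L$. The exceptional set in (i) may depend on $\sigma$ and on the estimate. It cannot be omitted, because by Theorem 3.1 of LMS the price at $s_2$ can be bounded when $N=O(\ell)$.

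We next determine the size at which the price becomes bounded on all of $S$. Put $\nu^*=\max\{\nu(s_1),\nu(s_2)\}$ and
$$N^*=\begin{cases}\ell^2,&\text{if }\nu^*<2,\\ \ell^{1+\nu^*/2},&\text{if }p=p'\ge2,\\ \ell^{1+\nu^*/2}/\log\ell,&\text{if }\nu^*>2\text{ and }p<p',\\ (\ell/\log\ell)^{1+\nu^*/2},&\text{if }\nu^*>2\text{ and }p>p'.\end{cases}\tag{3.6}$$
The only case left out is $\nu^*=2$ with $p\ne p'$. We do not determine the exact order there.

**THEOREM 3.3.** *In each case of* (3.6), *the parameters $h^*$ and $b_h$ can be chosen so that $\hat f$ has size $O(N^*)$ and $\sup_SA(s)=O(1)$. Conversely, for each $C_0$ there is a $c>0$ such that, for small $\sigma$, an estimate of size $N$ can satisfy $\sup_SA(s)\le C_0$ only if $N\ge cN^*$.*

Both upper bounds follow from a risk bound for arbitrary group sizes. It shows that the price at $s$ is controlled by the levels near $h_s=\sigma^{2/(2s+1)}$. Put
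$$\mathcal H(s)=\{h\in\mathcal H:|\log(h/h_s)|\le(\log\ell)^2\},\qquad\bar\lambda(s)=\max_{h\in\mathcal H(s)}\lambda(h),\qquad\underline b(s)=\min_{h\in\mathcal H(s)}b_h.$$

**PROPOSITION 3.4.** *Fix $0<\delta<1$. Put $\mu_\delta(s)=\mu(s)$ if $p=p'$ or $|\nu(s)-2|\ge\delta$, and $\mu_\delta(s)=1+\delta$ otherwise. Suppose that $h^*\ge h_{s_2}$. Then, for small $\sigma$ and any choice of group sizes, the price of $\hat f$ satisfies*
$$A(s)\le C\big[1+\bar\lambda(s)^2\,\underline b(s)^{-1/\mu_\delta(s)}\big],\qquad s\in S,\tag{3.7}$$
*where $C$ may depend on $\delta$.*

## 4. Some examples.

*Rules based on the statistics of LMS.* A geometric grid in $[\sigma^2,1]$ with ratio $a$ has at most $1+2\ell/\log a$ elements. For fixed $a$, any rule that selects or combines the corresponding kernel estimates at $t$ has size $O(\ell)$. Suppose that it is minimax up to logarithmic factors on $\mathcal B_{s_2}$. Then Theorem 3.2(i) gives $A(s)\ge c\ell$ for most $s$. Hence the adaptive bound of LMS has the best possible order for such rules.

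Their grid size cannot be reduced in order either. Since $\Psi_s(y)\ge y$, (3.4) shows that $\sup_SA(s)=O(\ell)$ requires $N\ge c\ell$.

In the cases (3.6), removing the loss by refining the grid would require $\log a=O(\ell/N^*)$. We do not claim that such a refinement is sufficient, because our selector also uses kernel estimates at points near $t$.

*Block thresholding.* With compactly supported wavelets and blocks of logarithmic length, the size is $O(\ell^2)$. For $p'=2$, $p<2$ and $N\asymp\ell^2$, we have $\pi_N(s)\asymp\ell^{(1/p-1/2)/s}$. This corresponds to the risk
$$\sigma^{4s/(2s+1)}\,\ell^{(2/p-1)/(2s+1)},$$
which is the upper bound of Cai (1999). By Theorem 3.2(i), no estimate of size $O(\ell^2)$ improves this logarithmic exponent throughout an interval of values of $s$.

*Adaptation without loss.* For $S=[1,2]$, Theorem 3.3 gives the following sizes.

| Class | Loss | $\nu^*$ | Necessary and sufficient order of $N$ |
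|---|---|---|---|
| $p\ge2$ | $p'=2$ | at most $2$ | $\ell^2$ |
| $p=1$ | $p'=2$ | $4$ | $\ell^3/\log\ell$ |
| $p=4$ | $p'=4$ | $4$ | $\ell^3$ |
| $p=\infty$ | $p'=4$ | $16/5$ | $(\ell/\log\ell)^{13/5}$ |

If $p<p'$, then $\nu(s)\to\infty$ as $s$ decreases to the boundary $(p'-p)/(2p)$ of the dense zone. So no fixed power of $\ell$ suffices for all intervals $S$. On the other hand, let $\log N/\log\ell\to\infty$. Then Proposition 3.4 shows that the selector of Theorem 3.2(ii) attains the minimax rate on every class covered by (3.1).

## 5. Proofs.

We first establish the risk bound for the selector, then the lower bound, and then deduce Theorems 3.2 and 3.3. The noise level is always assumed to be small enough. For a random function $X$ and $0<\gamma\le\infty$, let $|||X|||_\gamma$ be its $L_\gamma$-(quasi)norm with respect to the probability measure $P_f\otimes dt$. The Lebesgue measure of a set $B$ is $|B|$.

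**PROOF OF PROPOSITION 3.4.** Fix $s\in S$ and $f\in\mathcal B_s$, and put $\bar p=\min\{p,p'\}$. Write $Z_h=\theta_h+\xi_h$, where $\theta_h=(f_h-f_{h/2})/v(h)$. Then $\xi_h(t)$ is centered Gaussian with variance at most 1.

The kernels reproduce polynomials, so $|f_h(t)-f_{h/2}(t)|\le6\kappa\operatorname{osc}f(t,h)$. Moreover, $\operatorname{osc}f(t,h)\le2\operatorname{osc}f(t,\eta)$ for $h\le\eta\le2h$. Therefore
$$\|f_h-f_{h/2}\|_p\le Ch^s,\qquad 0<h\le1/2.\tag{5.1}$$

Let $I_h(t)$ be the indicator that $t$ is flagged at level $h$, and let $h_*=\frac12\min\mathcal H$. The point $t$ is not flagged at any level $h\le\hat h(t)$. Hence
$$|\hat f-f|\le|f_{h_*}-f|+|\hat f_{\hat h}-f_{\hat h}|+\sum_{h\in\mathcal H}v(h)|\theta_h|(1-I_h).\tag{5.2}$$

*The first term.* At Lebesgue points, $f_h\to f$ as $h\to0$. Summing (5.1) therefore gives $\|f_{h_*}-f\|_p\le C\sigma^{2s}$. Also $|f_{h_*}-f|\le C$. Since $(2s+1)\bar p>p'$, it follows that
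$$\|f_{h_*}-f\|_{p'}\le C\sigma^{2s\bar p/p'}\le C\sigma^r.\tag{5.3}$$

*The second term.* We need to know how many points are flagged.

**LEMMA 5.1.** *For $h\in\mathcal H$,*
$$\rho_h:=E_f\int_0^1I_h(t)\,dt\le3\,|\{t:|\theta_h(t)|>1\}|+3(h/h^*)^{p'}.$$

**PROOF.** Fix a group, write $b=b_h$, and let $n$ be the number of its points with $|\theta_h|>1$.

Suppose first that $n\ge1$. If $\hat m=m\ge2n$, then at least $m'=\lceil m/2\rceil$ points satisfy $|\xi_h|>c_m/2$. For one point this has probability at most $e^{-c_m^2/8}=(m/(eb))^8$. By independence,
$$P_f(\hat m=m)\le\Big(\frac{2eb}m\Big)^{m'}\Big(\frac m{eb}\Big)^{8m'}\le(2e^{-7})^{m/2}\le e^{-m}.$$
Thus $E_f\hat m\le2n+1\le3n$.

Now let $n=0$. Then $|\xi_h|\ge|Z_h|/2$ on $J$. If exactly $m\ge1$ points are flagged, we get
$$\sum_{x\in J}\xi_h(x)^2\ge\tfrac14\max\{mc_m^2,\lambda(h)^2\}\ge\tfrac18\big(mc_m^2+\lambda(h)^2\big).$$
We use $P(\chi_m^2\ge y)\le2^{m/2}e^{-y/4}$ and sum over the possible sets $J$. The probability of this event is then at most
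$$(eb/m)^m\,2^{m/2}\,(eb/m)^{-2m}\,e^{-\lambda(h)^2/32}\le(\sqrt2/e)^m(h/h^*)^{p'}.$$
So the expected number of flagged points is at most $3(h/h^*)^{p'}$.

The lemma follows from these two bounds and the identity
$$\int_0^1\phi(t)\,dt=\int_0^1\frac1{b_h}\sum_{x\in G_h(t)}\phi(x)\,dt,\qquad\phi\ge0.\tag{5.4}$$
$\square$

Choose $0<\varepsilon_0\le1/4$ with $(1-\varepsilon_0)(2s_1+1)\bar p>p'$. Either $\hat h(t)=h^*$, or $\hat h(t)=h/2$ for a level $h$ at which $t$ is flagged. Hölder's inequality and Gaussian moment bounds give
$$|||\hat f_{\hat h}-f_{\hat h}|||_{p'}\le Cv(h^*)+C\sum_{h\in\mathcal H}v(h)\rho_h^{(1-\varepsilon_0)/p'}.$$
By (5.1) and Markov's inequality,
$$|\{|\theta_h|>1\}|\le C\min\{1,h/h_s\}^{(s+1/2)\bar p}.$$
Both $(1-\varepsilon_0)(s+1/2)\bar p/p'$ and $1-\varepsilon_0$ exceed $1/2$, uniformly in $s\in S$. We insert Lemma 5.1 and sum the resulting geometric series. Since $h^*\ge h_s$, this yields
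$$|||\hat f_{\hat h}-f_{\hat h}|||_{p'}\le C[v(h^*)+v(h_s)]\le C\sigma^r.\tag{5.5}$$

*The third term.* Within each group put
$$u_h=|Z_h|\,\mathbb 1_J\,(1-I_h),\qquad w_h=|Z_h|\,(1-\mathbb 1_J).$$
Then $|Z_h|(1-I_h)=u_h+w_h$. By step 2 of the selector, the sum of $u_h^2$ over a group is at most $\lambda(h)^2$. By step 1, the $m$th largest value of $|Z_h|$ in a group is at most $c_m$ whenever $m>\hat m$. With (5.4) we obtain, for $0<\gamma<\infty$,
$$|||u_h|||_\gamma\le\lambda(h)\,b_h^{-\min\{1/\gamma,1/2\}},\qquad|||w_h|||_\gamma^\gamma\le\int_0^1\big(64\log(e/y)\big)^{\gamma/2}\,dy.\tag{5.6}$$
Furthermore, $v(h)|\theta_h|(1-I_h)\le X_h+X_h'$, where
$$X_h=v(h)\min\{|\theta_h|,u_h\},\qquad X_h'=v(h)\min\{|\theta_h|,w_h+|\xi_h|\}.$$
By (5.1), $|||X_h|||_p$ and $|||X_h'|||_p$ are at most $Ch^s$.

We interpolate between these bounds. For $\alpha=r\pm\varepsilon_1$ define $\gamma_\pm$ by
$$\frac1{p'}=\frac\alpha{\gamma_\pm}+\frac{1-\alpha}p.$$
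Fix $\varepsilon_1>0$ so small that $0<\alpha<1$, $\gamma_\pm>0$ and $|\gamma_\pm-\nu|\le\delta$ for all $s\in S$. If $p=p'$, then $\gamma_\pm=\nu$.

**LEMMA 5.2.** *Let $\tau>0$ and $b\ge1$. Suppose that $|||X|||_p\le Ch^s$ and that $|||X|||_\gamma\le C\tau h^{-1/2}b^{-1/\gamma}$ for $\gamma=\gamma_\pm$. Put $\bar h=(\tau b^{-1/p})^{2/(2s+1)}$. Then*
$$|||X|||_{p'}\le C(\tau b^{-1/\nu})^r\min\{h/\bar h,\ \bar h/h\}^{\varepsilon_1/2}.$$

**PROOF.** For either sign, Hölder's inequality gives
$$|||X|||_{p'}\le|||X|||_{\gamma_\pm}^\alpha\,|||X|||_p^{1-\alpha}\le Cb^{1/p-1/p'}h^s(\bar h/h)^{\alpha(s+1/2)}.$$
By (3.3) and $r(s+1/2)=s$, the right-hand side equals $C(\tau b^{-1/\nu})^r(\bar h/h)^{\pm\varepsilon_1(s+1/2)}$. Take the smaller of the two bounds. $\square$

Lemma 5.2 applies to $X_h'$ with $(\tau,b)=(\sigma,1)$. Hence $\sum_h|||X_h'|||_{p'}\le C\sigma^r$.

For $h\notin\mathcal H(s)$ we apply it to $X_h$ with $(\tau,b)=(\sigma\sqrt\ell,1)$. Then $|\log(\bar h/h_s)|\le\log\ell$. These levels therefore contribute at most
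$$C(\sigma\sqrt\ell)^r\exp\{-c(\log\ell)^2\}\le C\sigma^r.$$

For $h\in\mathcal H(s)$, write $\bar\lambda=\bar\lambda(s)$ and $\underline b=\underline b(s)$. By (5.6), the lemma applies to $X_h$ with
$$(\tau,b)=\begin{cases}(\sigma\bar\lambda,\ \underline b),&\text{if }\nu\ge2+\delta\text{ or }p=p'\ge2,\\ (\sigma\bar\lambda\,\underline b^{-1/2},\ 1),&\text{if }\nu\le2-\delta\text{ or }p=p'<2,\\ (\sigma\bar\lambda\,\underline b^{-1/(2+2\delta)},\ 1),&\text{otherwise.}\end{cases}$$
Indeed, in these three cases $\gamma_\pm\ge2$, $\gamma_\pm\le2$ and $\gamma_\pm\le2+2\delta$, respectively. The pair $(\tau,b)$ does not depend on $h$, so
$$\sum_{h\in\mathcal H(s)}|||X_h|||_{p'}\le C\big(\sigma^2\bar\lambda^2\,\underline b^{-1/\mu_\delta(s)}\big)^{r/2}.$$
Together with (5.2), (5.3) and (5.5), this proves (3.7). $\square$

**PROOF OF THEOREM 3.1.** There are four steps.

*Step 1. A family of priors.* Let $\psi$ be an orthonormal wavelet of class $C^{k+1}$ with support in $[0,R]$, where $R$ is a power of 2 [Daubechies (1988)]. Put $g(x)=\sqrt R\,\psi(Rx)$ and
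$$g_{h,i}(x)=h^{-1/2}g(x/h-i),\qquad h=1,\tfrac12,\tfrac14,\ldots,\quad 0\le i<1/h.$$
These functions belong to the wavelet basis, so they form an orthonormal system in $L_2[0,1]$. Let $c_0=|\{|g|\ge1/2\}|>0$. The set $V_h$ of points $t$ with $|g(t/h-\lfloor t/h\rfloor)|\ge1/2$ has measure $c_0$.

Let $s\in S$, $T>0$ and $0<\varepsilon\le1$. We shall only use values of $T$ and $\varepsilon$ that lie between two fixed powers of $\ell$. Let $h$ be the smallest power of $1/2$ with
$$h^{s+1/2}\ge C_1\sigma T\varepsilon^{1/p},\tag{5.7}$$
where $C_1$ is a large constant, and put $z=\sigma Th^{-1/2}$. The two sides of (5.7) differ by a bounded factor. With (3.3) this gives
$$h=h_s\ell^{O(1)},\qquad z=\sigma^r\ell^{O(1)},\qquad\varepsilon z^{p'}\ge c\,(\sigma^2T^2\varepsilon^{2/\nu})^{p'r/2}.\tag{5.8}$$

Choose a subset $\mathcal I$ of $\{0,\ldots,1/h-1\}$ uniformly among those with $\lceil\varepsilon/h\rceil$ elements. Independently choose independent uniform signs $e_i$, and set
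$$f=\sigma T\sum_{i\in\mathcal I}e_ig_{h,i}.\tag{5.9}$$
Then $\varepsilon\le P(i\in\mathcal I)\le2\varepsilon$, and $P(j\in\mathcal I\mid i\in\mathcal I)\le2\varepsilon$ for $j\ne i$.

We check that every function (5.9) lies in $\mathcal B_s$. First, $|f|\le Cz\le L$ and $\|f\|_p\le Cz\varepsilon^{1/p}$. For $\eta\le h$, Taylor's formula gives $\operatorname{osc}f(t,\eta)\le Cz(\eta/h)^{k+1}$, and this oscillation vanishes outside a set of measure at most $6\varepsilon$. For $\eta>h$ we use $\|\operatorname{osc}f(\cdot,\eta)\|_p\le\|f\|_p$. Hence
$$\|f\|_{B^s_{p,q}}\le Cz\varepsilon^{1/p}h^{-s}\le C/C_1,$$
which is at most $M$ for large $C_1$.

Take $T=\varepsilon=1$ for a moment. For $t\in V_h$ we have $|f(t)|\ge z/2$. Even if all other signs are revealed, the sign of $f(t)$ must be inferred from one $N(\pm1,1)$ observation. So every estimate has Bayes risk at least $cz^{p'}$, and
$$A(s)\ge c,\qquad s\in S.\tag{5.10}$$

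*Step 2. The distribution of the statistics over scales.* Let $\Pi_{t,U}$ be the orthogonal projection onto the span of the functions $\varphi_j(t,U;\cdot)$ in (2.1). Define
$$\beta_h(t)=E\sum_i\|\Pi_{t,U}\,g_{h,i}\|_2^2,\qquad\beta_h=\int_0^1\beta_h(t)\,dt.$$
The projection has trace at most $N$, and the $g_{h,i}$ are orthonormal. Therefore
$$\sum_h\beta_h\le N.\tag{5.11}$$

*Step 3. A scale with few statistics.* Put
$$S'=\{s\in S:\Lambda(s)\ge(\log\ell)^2\},\qquad d'=1+\max_S\mu,$$
$$c_1=p'/(2k+1)^2,\qquad c_2=c_0c_1/24.$$
(In this proof $c_0,\ldots,c_3$ are constants, unrelated to the critical values of Section 2.) For $s\in S'$ and $1/\ell\le x\le\ell^{d'}$ choose
$$(T^2,\varepsilon)=\begin{cases}(c_2\Lambda(s)/x,\ 1),&\text{if }x\le1\text{ or }\nu(s)\le2,\\ (c_2\Lambda(s),\ 1/x),&\text{if }x>1\text{ and }\nu(s)>2.\end{cases}\tag{5.12}$$
In both cases
$$T^2(\min\{1,x\}+2\varepsilon x)\le3c_2\Lambda(s),\qquad T^2\varepsilon^{2/\nu}=c_2\Lambda(s)/\Psi_s^{-1}(x).\tag{5.13}$$
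Let $h=h(s,x)$ be the scale given by (5.7). We claim that, for a constant $c_3>0$,
$$\beta_{h(s,x)}\le x\quad\Longrightarrow\quad A(s)\ge c_3\Lambda(s)/\Psi_s^{-1}(x).\tag{5.14}$$

Assume that $\beta_h\le x$. Since $0\in\mathcal B_{s_2}$,
$$R_0:=E_0\|\tilde f\|_{p'}^{p'}\le(\sigma^2\ell^d)^{p'r(s_2)/2}.$$
By Markov's inequality, the points $t\in V_h$ with
$$\beta_h(t)\le4x/c_0,\qquad E_0|\tilde f(t)|^{p'}\le4R_0/c_0$$
form a set of measure at least $c_0/2$. Fix such a point and let $i=\lfloor t/h\rfloor$.

Consider the vector formed by $U$ and the $N$ statistics used at $t$. Let $Q_0$ be its law for $f=0$. Let $Q_1$ be its law when $f$ is drawn from (5.9), conditionally on $i\in\mathcal I$. For fixed $f$ and $U$, the Kullback–Leibler divergence of the statistics from their law under $f=0$ is $\|\Pi_{t,U}f\|_2^2/(2\sigma^2)$. When we average over the prior, the random signs remove all cross terms. Convexity and (5.13) give
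$$\mathrm{KL}(Q_1,Q_0)\le\frac{T^2}2\big[\min\{1,\beta_h(t)\}+2\varepsilon\beta_h(t)\big]\le\frac{6c_2}{c_0}\Lambda(s)=\frac{c_1}4\Lambda(s).$$

The event $B=\{|\tilde f(t)|>z/4\}$ is determined by this vector, and $Q_0(B)\le CR_0z^{-p'}$. By (5.8),
$$\log\frac1{Q_0(B)}\ge p'[r(s_2)-r(s)]\ell-C\log\ell\ge2c_1\Lambda(s)-C\log\ell\ge c_1\Lambda(s).$$
The last step uses $s\in S'$. The data processing inequality for the indicator of $B$ yields
$$Q_1(B)\log\frac1{Q_0(B)}\le\mathrm{KL}(Q_1,Q_0)+\log2.$$
Hence $Q_1(B)\le1/2$.

If $i\in\mathcal I$ and $B$ does not occur, then $|\tilde f(t)-f(t)|\ge z/4$. This happens with probability at least $\varepsilon/2$. Integrating over the chosen points $t$, we see that the Bayes risk is at least $c\varepsilon z^{p'}$. Now (5.8) and (5.13) give (5.14).

*Step 4. Integration over the smoothness.* We first show that one scale serves only a short range of values of $s$. For fixed $x$ and $h$,
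$$|\{s\in S':h(s,x)=h\}|\le C/\ell.\tag{5.15}$$
Let $s$ and $s'$ belong to this set and to the same case of (5.12). Taking logarithms in (5.7), whose two sides have a bounded ratio, we get
$$|s-s'|\log(1/h)\le C+\tfrac12|\log\Lambda(s)-\log\Lambda(s')|\le C+\frac{|s-s'|\,\ell}{(\log\ell)^2}.$$
Since $\log(1/h)\ge c\ell$, this implies $|s-s'|\le C/\ell$. There are only two cases, so (5.15) follows.

Put $\chi(s)=\Psi_s(c_3\Lambda(s)/A(s))$. By (5.10), $\chi(s)\le\ell^{d'}$. For $s\in S'$ and $1/\ell\le x\le\ell^{d'}$, (5.14) shows that $\chi(s)>x$ implies $\beta_{h(s,x)}>x$. With (5.15) and (5.11) we obtain
$$\int_{S'}\chi(s)\,ds=\int_0^\infty|\{s\in S':\chi(s)>x\}|\,dx\le\frac{|S|}\ell+\frac C\ell\int_0^\infty\#\{h:\beta_h>x\}\,dx\le\frac{CN}\ell.$$
The factor $c_3$ changes $\Psi_s$ only by a bounded factor. Finally, by (5.10), the set $S\setminus S'$ contributes at most $C(\log\ell)^{2d'}\le\sqrt\ell\le N$ to the left-hand side of (3.4). $\square$

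**PROOF OF THEOREM 3.2.** (i) Apply Markov's inequality to (3.4), and also discard the points $s>s_2-\delta/2$. Outside a set of measure at most $\delta$ we get
$$\Big(\frac{\delta\ell}{2A(s)}\Big)^{\mu(s)}\le\Psi_s\Big(\frac{\Lambda(s)}{A(s)}\Big)\le\frac{2CN}{\delta\ell}.$$
Together with (5.10), this gives $A(s)\ge c\,\pi_N(s)$.

(ii) The grid has at most $3\ell$ elements, so the size is at most $6b\ell\le N$. Under the assumption on $\nu$, we can choose $\delta$ in Proposition 3.4 so that $\mu_\delta=\mu$ on $S$. We have
$$\bar\lambda(s)^2\le2D\ell,\qquad\underline b(s)\ge\min\{N/(12\ell),\ \sigma^{-c}\}.$$
Hence (3.7) gives $A(s)\le C\pi_N(s)$.

The upper bound in (3.5) is (ii). If $A(s_2)\le\ell^2$, the lower bound follows from (i) with $\delta=|S|/2$. If $A(s_2)>\ell^2$, it holds at $s=s_2$. $\square$

**PROOF OF THEOREM 3.3.** We first verify that
$$\ell\int_S\Lambda(s)^{\mu(s)}\,ds\asymp N^*.\tag{5.16}$$
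In the first two cases of (3.6), $\mu$ is constant and (5.16) is immediate.

In the other two cases, let $y$ be the distance of $s$ from the endpoint at which $\nu=\nu^*$. By (3.3), this endpoint is $s_1$ if $p<p'$ and $s_2$ if $p>p'$. For $y$ below a small fixed $y_0$,
$$cy\le\nu^*/2-\mu(s)\le Cy.$$
The points with $y\ge y_0$ contribute a smaller power of $\ell$.

If $p<p'$, then $\Lambda\asymp\ell$ for $y\le y_0$. The integral over this range lies between two constant multiples of expressions of the form
$$\ell^{\nu^*/2}\int_0^{y_0}e^{-c'y\log\ell}\,dy\asymp\ell^{\nu^*/2}/\log\ell,\qquad c'>0.$$
If $p>p'$, then $\Lambda=y\ell$ and $y^{\mu(s)}\asymp y^{\nu^*/2}$. The corresponding expressions are
$$\ell^{\nu^*/2}\int_0^{y_0}y^{\nu^*/2}e^{-c'y\log\ell}\,dy\asymp\ell^{\nu^*/2}/(\log\ell)^{1+\nu^*/2}.$$
This proves (5.16).

*Necessity.* An estimate of size $N$ also has any larger size. If $\sup_SA\le C_0$, then (3.4) and (5.16) give $\max\{N,\lceil\sqrt\ell\,\rceil\}\ge cN^*$. Hence $N\ge cN^*$.

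*Sufficiency.* In the first two cases of (3.6), apply Theorem 3.2(ii) with $N=\lceil N^*\rceil$.

In the other two cases, fix $0<\delta<1$ with $1+\delta<\nu^*/2$ and put
$$\Gamma(s)=\big[\Lambda(s)+(\log\ell)^2\big]^{\max\{\mu(s),1+\delta\}}.$$
Let $h^*$ be the smallest power of $1/2$ with $h^*\ge h_{s_2}$. Let $b_h$ be the smallest power of 2 that is at least $\Gamma(s)$ for every $s\in S$ with $h\in\mathcal H(s)$. If there is no such $s$, put $b_h=1$. These group sizes are bounded by a power of $\ell$, so $2hb_h\le1$.

By construction,
$$\underline b(s)\ge\Gamma(s),\qquad\bar\lambda(s)^2\le C\big[\Lambda(s)+(\log\ell)^2\big].$$
Since $\mu_\delta\le\max\{\mu,1+\delta\}$, Proposition 3.4 gives $\sup_SA(s)\le C$.

It remains to count the statistics. Divide $S$ into equal intervals of length of order $(\log\ell)^2/\ell$. On each of them $\Gamma$ varies by a bounded factor, and the union of the sets $\mathcal H(s)$ has $O((\log\ell)^2)$ elements. Therefore
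$$\sum_{h\in\mathcal H}b_h\le C\ell+C\ell\int_S\Gamma(s)\,ds\le C\ell^{2+\delta}+C\ell\int_S\Lambda(s)^{\mu(s)}\,ds.$$
By (5.16) and the choice of $\delta$, the right-hand side is $O(N^*)$. $\square$

## REFERENCES

ABRAMOVICH, F., BENJAMINI, Y., DONOHO, D. L. and JOHNSTONE, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **34** 584–653.

ARIAS-CASTRO, E. (2012). Detecting a vector based on linear measurements. *Electron. J. Stat.* **6** 547–558.

BENJAMINI, Y. and HOCHBERG, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57** 289–300.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

CAI, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

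CAI, T. T. (2008). On information pooling, adaptability and superefficiency in nonparametric function estimation. *J. Multivariate Anal.* **99** 421–436.

CHESNEAU, C. (2008). Wavelet estimation via block thresholding: a minimax study under $L^p$ risk. *Statist. Sinica* **18** 1007–1024.

DAUBECHIES, I. (1988). Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* **41** 909–996.

DONOHO, D. L. and JOHNSTONE, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

HALL, P., KERKYACHARIAN, G. and PICARD, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* **26** 922–942.

JOHNSTONE, I. M. and SILVERMAN, B. W. (2005). Empirical Bayes selection of wavelet thresholds. *Ann. Statist.* **33** 1700–1752.

JUDITSKY, A. (1997). Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.* **6** 1–25.

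LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

LEPSKI, O. V. (2015). Adaptive estimation over anisotropic functional classes via oracle approach. *Ann. Statist.* **43** 1178–1242.

LEPSKI, O. V., MAMMEN, E. and SPOKOINY, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929–947.
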